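# Hessian Rank versus Maximum Eigenvalue: Which Flat Minima of the Cross-Entropy Loss Generalize in Nonlinear Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized neural network (NN) has many global minima, and the flat ones are widely believed to generalize. Flatness is usually measured by the maximum Hessian eigenvalue, or by an upper bound on it such as the trace or the Wolkowicz–Styan bound. This study shows that the validity of this belief depends on which part of the eigenspectrum is measured. First, we measure flatness by the number of zero eigenvalues. For almost every teacher NN with $D^*$ parameters, $4D^*+1$ noiseless samples ensure that every flattest global minimum equals the teacher on all inputs. This holds at every depth, for every nonconstant analytic activation and for arbitrarily wide students, with a sample size that is optimal up to a factor of four. Second, we show that the usual measures can select only wrong solutions. For three-layer Sigmoid, Softplus and GELU networks on Gaussian inputs, we construct teachers for which every nearly flattest minimum has chance-level test loss, even with exponentially many samples. On the same problems, the minima of least Hessian rank are exact after polynomially many samples.

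## I. Introduction

NNs with more parameters than samples can fit their training data in many ways, only some of which predict well. The flatness hypothesis proposes that the local shape of the loss identifies the good solutions [1]. To second order, this shape is described by the Hessian eigenspectrum, and the maximum eigenvalue $\lambda_1$ is its most common summary.

Omae et al. [2] used the Wolkowicz–Styan inequality [3] to derive a closed-form upper bound $\lambda_{\sup}$ on $\lambda_1$ for three-layer smooth NNs with cross-entropy loss. In their experiments, critical points with small $\lambda_{\sup}$ tended to have better test scores. They later built a regularizer from the bound [4]. Such work rests on a prior question: does choosing the flattest minimum lead to generalization, and with how many samples?

We answer this question for two kinds of flatness in the teacher–student setting.

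1. **Counting flat directions succeeds.** Every global minimum of least Hessian rank recovers a generic teacher once the sample size exceeds four times the teacher's number of degrees of freedom (Theorem 1). The depth and the student's widths are arbitrary. For arbitrary teachers and for minima that are not the flattest, a sample size quadratic in the rank suffices, and this exponent is sharp (Theorem 2).
2. **Minimizing curvature can fail completely.** In the architecture of [2], there are teachers for which a memorizing minimum has Hessian trace at most $1/2$, while every minimum that beats chance has a large $\lambda_1$ (Theorem 3).

The positive results use the teacher's probabilities as labels, as in distillation. The negative result also covers smoothed binary labels.

## II. Related works

Dinh et al. [5] showed that rescaling can make a generalizing ReLU network arbitrarily sharp. Wen et al. [6] studied the Hessian trace of shallow ReLU networks. They found a setting in which all flattest minima generalize, and others in which some flattest minima memorize. Harwani [7] also constructs memorizing and generalizing solutions that flatness does not separate. These negative results exhibit *some* bad flat minimum, which a training algorithm might avoid. In Theorem 3, *all* flat minima are bad. Ardeshir et al. [8] proved a failure of a similar kind for a weight norm, with a polynomial gap in sample size.

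Recovery by flattest minima is known for low-rank matrix models [9], and population-loss bounds are known for shallow homogeneous networks on multi-index data [10]. To our knowledge, no guarantee of this kind with an order-optimal sample size was available for deep nonlinear NNs.

Singh et al. [11] computed the Hessian rank of linear networks. The work closest to Theorem 1 is that of Zhang et al. [12], who identified the dimension of the teacher's tangent space as the sample size needed for recovery by the *linearized* model. Yoshida et al. [13] proved exact recovery by *random* interpolators. Theorem 1 is global, and it covers every minimum that passes a test computed from the training loss.

Several tools below are borrowed. Dimension counting for analytic families goes back to Sontag [14], and Cooper [15] applied Sard's theorem to sets of global minima. Removing units from layers with low-rank activations is the idea behind the compression bounds of [16]. Our memorizing network adapts that of [6], and Fourier estimates for periodic targets appear in [17].

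## III. Model and Loss Function

### A. Multilayer Neural Network

As in [2], let $h(u)$ denote the vector $u$ with a leading entry $1$, and let $s(z)=1/(1+e^{-z})$. An NN with $P$ hidden layers of widths $N_1,\dots,N_P$ maps $r^0=x\in\mathbb R^M$ to

$$y^\ell=W^\ell h(r^{\ell-1}),\quad r^\ell=f(y^\ell)\quad(1\le\ell\le P),\qquad z=W^{P+1}h(r^P).$$

Its predicted probability is $s(z)$. We collect the weights and biases in $\theta\in\mathbb R^D$ and write $z=z(\theta;x)$. The activation $f$ is nonconstant and real analytic on $\mathbb R$, which covers Sigmoid, Tanh, Softplus and GELU. The three-layer NN of [2] is the case $P=1$, where we write $N=N_1$.

The *teacher* $z^*$ is an NN of the same depth with widths $N_\ell^*\le N_\ell$ and parameter $\theta^*\in\mathbb R^{D^*}$. Its *padding* is the student obtained by setting all additional parameters to zero. Its tangent space is the function space

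$$\mathcal T=\operatorname{span}\{\,x\mapsto\partial z^*(x)/\partial\theta^*_k:\ 1\le k\le D^*\}.$$

Differentiating in the output layer shows that $1,z^*\in\mathcal T$.

Let $d\le D^*$ be the maximum of $\dim\mathcal T$ over $\theta^*$. This is the teacher's number of degrees of freedom. Nonzero analytic functions vanish only on null sets. Hence, for almost every $\theta^*$, we have $\dim\mathcal T=d$ and $z^*$ is nonconstant.

### B. Cross-Entropy Loss

The inputs $x_1,\dots,x_I$ are drawn independently from a distribution with a density, and the labels are $q_i=s(z^*(x_i))$. With

$$l(z,q)=-q\log s(z)-(1-q)\log(1-s(z)),$$

the training and test losses are

$$L(\theta)=\frac1I\sum_{i=1}^I l(z(\theta;x_i),q_i),\qquad \mathcal R(\theta)=\mathbb E\,l\big(z(\theta;x),s(z^*(x))\big).$$

Always predicting $1/2$ gives the chance-level loss $\log2$.

## IV. The Main Theorem

### A. The Hessian at a Global Minimum

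A parameter is a global minimum of $L$ exactly when $s(z(\theta;x_i))=q_i$ for all $i$. Let $J\in\mathbb R^{I\times D}$ have rows $\nabla_\theta z(\theta;x_i)^\top$. The residuals vanish at a global minimum, so the Hessian there is

$$H=\frac1I\,J^\top\operatorname{diag}\big(q_i(1-q_i)\big)J,\qquad \operatorname{rank}H=\operatorname{rank}J.\tag{1}$$

Write its eigenvalues as $\lambda_1\ge\dots\ge\lambda_D$, and put $\mu=\operatorname{tr}H/D$. Since $\operatorname{tr}(H^2)\le(\operatorname{tr}H)^2$, the Wolkowicz–Styan bound satisfies

$$\lambda_1\le\lambda_{\sup}:=\mu+\sqrt{(D-1)\big(\operatorname{tr}(H^2)/D-\mu^2\big)}\le\operatorname{tr}H.\tag{2}$$

### B. Relationship between the Rank and Generalization

The following is our main theorem.

**Theorem 1.** *For almost every $\theta^*$, the following statements hold with probability one, simultaneously for all student widths $N_\ell\ge N_\ell^*$.*

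*(a) The least Hessian rank among global minima is $\min\{I,d\}$.*

*(b) If $I>4d$, every global minimum of least rank satisfies*

$$z(\theta;x)=z^*(x)\quad\text{for all }x\in\mathbb R^M.\tag{3}$$

*For $P=1$, the condition $I>d+M+1$ suffices.*

*(c) If $I<d$, there are teachers arbitrarily close to $\theta^*$ that produce the same labels but compute a different function. Their paddings are global minima of least rank.*

*Proof.* See Appendix B-C. ∎

By (c), fewer than $d$ labels do not determine the teacher, even if its architecture is known. The rule in (b) uses no knowledge of the teacher's widths and loses at most a factor of four.

The next theorem needs neither a generic teacher nor least rank.

**Theorem 2.** *Let $z^*$ be any nonconstant teacher. The following statements hold with probability one.*

*(a) For all student widths, every global minimum whose Hessian rank $\kappa$ satisfies $I>(P\kappa+2)(\kappa+1)$ obeys (3).*

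*(b) Let $f$ be non-affine, $P=2$, $N_1^*=N_2^*=1$, $M=2\lfloor\sqrt I\rfloor+2$, $N_1\ge M+1$ and $N_2\ge3$. Then some global minimum of rank at most $8\sqrt I+19$ violates (3).*

*Proof.* See Appendix B-D. ∎

### C. Relationship between the Maximum Eigenvalue and Generalization

Now let $P=1$, let $f$ be Sigmoid, Softplus or GELU, and let the inputs be standard Gaussian. Parameters range over $\Theta=[-B,B]^D$. Fix $0<\varepsilon\le1/100$. In Theorem 3 and its proof, $c,C>0$ denote constants that depend only on $\varepsilon$.

**Theorem 3.** *Suppose that*

$$C\le M\le I\le e^{M/64},\qquad \min\{N,B\}\ge(I+K)^3,\qquad K\ge C\log(NB).\tag{4}$$

*There is a nonempty open set of teachers with at most $CK$ hidden units, not depending on $I$, whose paddings lie in $\Theta$ and have test loss at most $\log2-1/20$. For each of these teachers, with probability at least $1-Ce^{-cM}$:*

*(a) Some global minimum in $\Theta$ has $\operatorname{tr}H\le1/2$.*

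*(b) Every global minimum $\theta\in\Theta$ satisfies*

$$\mathcal R(\theta)\le\log2-\varepsilon\quad\Longrightarrow\quad\lambda_1\ge\frac{cK}{\log(NB)}.$$

*Both statements remain true if the training labels are replaced by arbitrary numbers in $[0.1,0.9]$.*

*Proof.* See Appendix B-H. ∎

To compare the two kinds of flatness, take $K=M^2$ and $N=B=\lceil e^M\rceil$, with $M$ large. The teachers then have $O(M^3)$ parameters, and Theorem 1 applies to almost all of them.

Let $S$ be any sharpness measure with $\lambda_1\le S\le\operatorname{tr}H$. This includes every Schatten norm and, by (2), $\lambda_{\sup}$. For $CM^3\le I\le e^{M/64}$, with high probability:

- Every global minimum of least rank equals the teacher.
- Every global minimum in $\Theta$ whose value of $S$ is within a factor $cM$ of the least has test loss above $\log2-\varepsilon$.

## V. Key Ingredients for the Main Theorem

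### A. Zeros of Analytic Families

The first ingredient turns an equality on the data into an identity of functions.

**Proposition 1.** *Let $g$ be real analytic on an open set $O\subset\mathbb R^k\times\mathbb R^M$, and let $n>k$. Almost every $(x_1,\dots,x_n)$ has the following property. Whenever $(p,x_i)\in O$ and $g(p,x_i)=0$ for all $i$, the function $g(p,\cdot)$ vanishes on a neighborhood of some $x_i$.*

*Proof.* See Appendix B-A. ∎

### B. Range of the Jacobian

The student has too many parameters for Proposition 1 to apply to it directly. The second ingredient holds regardless of its size. Let $\mathcal T_X=\{(t(x_i))_i:t\in\mathcal T\}$, and let $e_i$ be the standard basis vectors of $\mathbb R^I$.

**Proposition 2.** *For every teacher, with probability one, all global minima satisfy*

$$\nabla_xz(\theta;x_i)\ne\nabla_xz^*(x_i)\quad\Longrightarrow\quad e_i\in\operatorname{range}J.\tag{5}$$

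*For almost every teacher, with probability one, all global minima also satisfy*

$$\mathcal T_X\subset\operatorname{range}J.\tag{6}$$

*Proof.* See Appendix B-B. ∎

At a minimum of least rank, (6) is an equality. We will deduce that each hidden unit agrees on the data with a ratio of two functions in $\mathcal T$. A ratio is described by $2d$ numbers. Relating a unit to its pre-activation involves two ratios, which explains the threshold $4d$.

### C. Steep Units

The remaining ingredients concern Theorem 3 and assume (4). Write $x=(t,x_\perp)$ with $t\in\mathbb R$. Choose $T=T(\varepsilon)$ with $\Pr(|t|>T-1)\le\varepsilon/4$, and set

$$q_0(t)=\tfrac12+\tfrac14\cos Kt,\qquad m=\lceil20\log(NB)\rceil,\qquad\rho=12m/K.$$

Taking $C$ large in (4) makes $\rho$ as small as needed.

A unit with pre-activation $at+w^\top x_\perp+b$ is *steep* if

$$|a|\rho>\max\{1,\sqrt m\,\|w\|\}.$$

Its *location* is $-b/a$. A steep unit is *central* if its location lies in $[-T-1,T+1]$. Let $n_{\rm c}$ be the number of central units.

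**Proposition 3.** *Suppose that $|s(z^*(x))-q_0(t)|\le\varepsilon/16$ whenever $|t|\le T$. If $\theta\in\Theta$ and $n_{\rm c}\le\varepsilon/(16\rho)$, then $\mathcal R(\theta)\ge\log2-0.6\varepsilon$.*

*Proof.* See Appendix B-E. ∎

**Proposition 4.** *With probability at least $1-Ce^{-cM}$, every NN that exactly fits labels in $[0.1,0.9]$ has $\lambda_1\ge c\,n_{\rm c}$.*

*Proof.* See Appendix B-F. ∎

### D. Flat Memorization

**Proposition 5.** *With probability at least $1-3e^{-M/32}$, all inputs satisfy $\|x_i\|^2\le2M$, and every label vector in $[0.1,0.9]^I$ is fitted exactly by some $\theta\in\Theta$ with $\operatorname{tr}H\le1/2$.*

*Proof.* See Appendix B-G. ∎

## VI. Discussion

Although the rank is discontinuous, Theorem 1 has consequences for continuous functions of the eigenspectrum. We put $\lambda_{D+1}=0$.

**Proposition 6.** *In the setting of Theorem 1(b), let $\Theta=[-B,B]^D$ contain the padded teacher. There are $A,\alpha,\beta_0>0$, depending on the teacher, the inputs, the student's widths and $B$, with the following properties.*

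*(a) For all $\theta\in\Theta$,*

$$\sup_{\|x\|\le B}|z(\theta;x)-z^*(x)|\le A\big(L(\theta)-\min L+|\lambda_{d+1}(\theta)|\big)^\alpha.$$

*(b) If $0<\beta<\beta_0$, every minimizer of $\sum_j\lambda_j^\beta$ over the global minima in $\Theta$ satisfies (3).*

*Proof.* See Appendix B-I. ∎

Thus the criterion $\sum_j\lambda_j^\beta$ recovers the teacher for small $\beta$, whereas Theorem 3 shows that it can fail for every $\beta\ge1$. Memorization can be spread over many small eigenvalues, which the usual measures barely register. A feature shared by many samples produces a large eigenvalue.

Theorem 3 also bears on learning rates. A minimum is linearly stable for gradient descent with step size $\eta$ when $\lambda_1\le2/\eta$. For $2\log(NB)/(cK)<\eta<4$, stable global minima exist in $\Theta$, and all of them have test loss above $\log2-\varepsilon$.

The results have limits. Theorems 1 and 2 use noiseless real-valued labels and give no efficient method for finding a minimum of low rank. The constants in Proposition 6 are not explicit. Theorem 3 concerns test loss rather than accuracy, and it does not cover Tanh. Its teachers oscillate, so it is consistent with the experiments of [2] on two Gaussian classes.

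## VII. Conclusion

We examined whether the flattest minima of the cross-entropy loss generalize in smooth nonlinear NNs. When flatness means the number of zero Hessian eigenvalues, they recover a generic teacher at every depth and width from an order-optimal number of samples. When it means a small maximum eigenvalue, Wolkowicz–Styan bound or trace, all of them can remain at chance level after exponentially many samples. A version of Theorem 1 with explicit tolerance to label noise is a natural next step.

## Appendix A: Activation Functions

Let $\gamma$ and $\Gamma$ be the standard Gaussian density and distribution function. Sigmoid $s(y)$, Softplus $\log(1+e^y)$ and GELU $y\Gamma(y)$ have the following properties.

- **(A1)** $|f^{(j)}(y)|\le7(1+|y|)^2\,j!\,\big(2/\max\{1,|y|\}\big)^j$ for all $j\ge0$.
- **(A2)** $f\ge-0.2$ on $\mathbb R$, and $f\ge0.7$ on $[1,\infty)$.
- **(A3)** For $y\le-2$, we have $0<|f(y)|\le e^y$ and $|f'(y)|\le2|y||f(y)|$.
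- **(A4)** $|f(y)-f_0(y)|\le e^{-|y|}$, where $f_0(y)=\mathbf 1_{y\ge0}$ for Sigmoid and $f_0(y)=\max\{y,0\}$ otherwise.

Properties (A2)–(A4) are elementary. For GELU, (A3) and (A4) follow from the Mills bounds $u\gamma(u)/(1+u^2)\le\Gamma(-u)\le\gamma(u)/u$ for $u>0$.

For (A1), consider the star-shaped region

$$\Omega=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|\le\max\{1/2,|\operatorname{Re}\zeta|\}\}.$$

On $\Omega$ we have $|1+e^{-\zeta}|\ge1-e^{-1/2}$, so $|s|\le3$. We also have $|\gamma|\le1$. Integrating from $0$ shows that all three activations are holomorphic near $\Omega$, with $|f(\zeta)|\le3(1+|\zeta|)^2$ on $\Omega$. The disc of radius $\max\{1,|y|\}/2$ about a real $y$ lies in $\Omega$, and Cauchy's estimate gives (A1).

## Appendix B: Proofs

There are only countably many architectures, so null sets can be discarded for all of them at once. We likewise apply Proposition 1 to all sufficiently large subsets of the sample.

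### A. Proof for Proposition 1

Suppose that $g(p,\cdot)$ vanishes to a finite order $\nu_i\ge1$ at each $x_i$. Then there are multi-indices $\beta_i$ of order $\nu_i-1$ with

$$\partial_x^{\beta_i}g(p,x_i)=0,\qquad\nabla_x\partial_x^{\beta_i}g(p,x_i)\ne0\qquad(1\le i\le n).$$

Fix the $\beta_i$. The $n$ equations have independent gradients because they involve different $x_i$. These conditions therefore define a manifold of dimension $k+nM-n<nM$, whose projection to $(x_1,\dots,x_n)$ is null.

There are countably many choices of the $\beta_i$. Outside the union of these null sets, $g(p,\cdot)$ vanishes to infinite order at some $x_i$. By analyticity, it vanishes near that point. ∎

### B. Proof for Proposition 2

Let $F(\theta,\omega)$ be a real-analytic map between Euclidean spaces. Its zero set is a countable union of analytic submanifolds [18, §2]. By Sard's theorem, almost every $\omega$ is a regular value of the projection $(\theta,\omega)\mapsto\omega$ on each of them.

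At any zero over such an $\omega$, each direction $\dot\omega$ lifts to a vector $(\dot\theta,\dot\omega)$ tangent to a submanifold on which $F=0$. Thus $\partial_\theta F\,\dot\theta+\partial_\omega F\,\dot\omega=0$, and

$$\operatorname{range}\partial_\omega F\subset\operatorname{range}\partial_\theta F.$$

Take $F_i=z(\theta;x_i)-z^*(x_i)$, so that $\partial_\theta F=J$. With $\omega=(x_1,\dots,x_I)$, varying $x_i$ changes only $F_i$, which gives (5). With $\omega=(\theta^*,x_1,\dots,x_I)$, varying $\theta^*$ gives (6), and Fubini's theorem yields the stated form. ∎

### C. Proof for Theorem 1

Fix a nonconstant teacher with $\dim\mathcal T=d$ for which (6) holds almost surely. The determinant of a basis of $\mathcal T$ evaluated at $d$ points is a nonzero analytic function of those points. Hence, almost surely, $\dim\mathcal T_X=\min\{I,d\}$, and no nonzero element of $\mathcal T$ vanishes at $d$ inputs. Almost surely, we also have $\nabla_xz^*(x_i)\ne0$ for all $i$.

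**Part (a).** The lower bound follows from (1) and (6).

In the padded teacher, the additional units are constant and have zero outgoing weights. Their incoming parameters give zero columns of $J$, and their outgoing weights give multiples of bias columns. Hence $\operatorname{range}J=\mathcal T_X$, and the bound is attained.

**Part (b).** Let $\theta$ be a global minimum of rank $d$. By (6), $\operatorname{range}J=\mathcal T_X$. Since $I>d$, no $e_i$ lies in $\mathcal T_X$. By (5),

$$\nabla_xz(\theta;x_i)=\nabla_xz^*(x_i)\ne0\quad\text{for all }i.$$

Let $\delta^\ell=\partial z/\partial y^\ell$ for $\ell\le P$, and let $\delta^{P+1}=1$. The output depends on $x$ only through $y^\ell$, so $\delta^\ell(x_i)\ne0$. Choose vectors $a_\ell$ with $a_\ell^\top\delta^\ell(x_i)\ne0$ for all $i$, taking $a_{P+1}=1$.

Let $\mathcal E_\ell$ be the function space spanned by $1$ and the entries of $r^\ell$. Differentiating $z$ with respect to $W^\ell$ in directions of the form $a_\ell w^\top$ gives

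$$\Big(a_\ell^\top\delta^\ell(x_i)\,u(x_i)\Big)_{i}\in\operatorname{range}J\qquad\text{for all }u\in\mathcal E_{\ell-1}.\tag{7}$$

The choice $u=1$ gives $t_\ell\in\mathcal T$ with $t_\ell(x_i)=a_\ell^\top\delta^\ell(x_i)\ne0$, and $t_{P+1}=1$. By (7), every function in $t_\ell\mathcal E_{\ell-1}$ agrees on the data with an element of $\mathcal T$. We prove by induction that, as functions on $\mathbb R^M$,

$$t_\ell\,\mathcal E_{\ell-1}\subset\mathcal T\qquad(1\le\ell\le P+1).\tag{8}$$

For $\ell=1$, let $u$ be a coordinate function. The family $\tau_1u-\tau_2$, with $\tau_1,\tau_2\in\mathcal T$, has $2d<I$ parameters. Proposition 1 and analyticity give $t_1u\in\mathcal T$.

Now assume (8) for some $\ell\le P$. Let $u=f(y)$ be a unit of layer $\ell$, so that $y\in\mathcal E_{\ell-1}$. Consider the family

$$g=\tau_1\,f(\tau_2/\tau_3)-\tau_4,\qquad\tau_1,\dots,\tau_4\in\mathcal T,$$

on the open set where $\tau_3(x)\ne0$. It has $4d<I$ parameters and does not depend on the student.

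Take $\tau_1=t_{\ell+1}$, $\tau_2=t_\ell y$ and $\tau_3=t_\ell$. Here $\tau_2\in\mathcal T$ by the induction hypothesis. Let $\tau_4\in\mathcal T$ agree with $t_{\ell+1}u$ on the data. Then $g$ is defined and zero at every input.

By Proposition 1, $t_{\ell+1}u-\tau_4$ vanishes on an open set. This function is analytic on $\mathbb R^M$, so it vanishes identically. This proves (8) for $\ell+1$.

For $\ell=P+1$, (8) gives $z(\theta;\cdot)\in\mathcal E_P\subset\mathcal T$. Thus $z-z^*$ lies in $\mathcal T$ and vanishes on the data, which proves (3).

If $P=1$, each unit is itself a column of $J$ when evaluated on the data, so it agrees there with some $\tau\in\mathcal T$. The family $f(w^\top h(x))-\tau(x)$ has $d+M+1$ parameters. Hence $I>d+M+1$ gives $\mathcal E_1\subset\mathcal T$ directly, and (3) follows as before.

**Part (c).** If $I<d$, the map $\theta^*\mapsto(z^*(x_i))_i$ is a submersion at $\theta^*$. Its fiber is locally a manifold whose tangent space is the kernel of the differential.

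Since $\dim\mathcal T>I$, some direction in this kernel induces a nonzero element of $\mathcal T$. A curve in the fiber with that direction changes the function and preserves the labels. The corresponding paddings have rank at most $I$, which is the least rank by (a). ∎

### D. Proof for Theorem 2

**Part (a).** Let $G$ be the set of inputs at which $\nabla_xz=\nabla_xz^*$. Almost surely these gradients are nonzero, and (5) gives

$$|G|\ge I-\kappa>(P\kappa+1)(\kappa+1).$$

Choose $a_\ell$ with $a_\ell^\top\delta^\ell\ne0$ on $G$. By (7), each of $\mathcal E_0,\dots,\mathcal E_P$ has dimension at most $\kappa$ after restriction to $G$. For $\mathcal E_0$ this dimension is almost surely $\min\{M+1,|G|\}$, so $M<\kappa$.

Call an NN *small* if it has at most $P$ hidden layers, each of width at most $\kappa$. It has at most $(P\kappa+1)(\kappa+1)$ parameters. By Proposition 1, a small NN that agrees on $G$ with $0$, or with $z^*$, does so everywhere.

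We claim that each $\mathcal E_\ell$ with $\ell\ge1$ is spanned by $1$ and at most $\kappa-1$ units. Suppose this holds in all earlier hidden layers. We can delete their remaining units and rewrite the weights without changing the pre-activations of layer $\ell$.

Choose at most $\kappa-1$ units of layer $\ell$ that, together with $1$, span the restriction of $\mathcal E_\ell$ to $G$. Any other unit, minus its expansion in these, is the output of a small NN and vanishes on $G$. It therefore vanishes identically, which proves the claim.

Consequently, $z(\theta;\cdot)$ is the output of a small NN. It agrees with $z^*$ on $G$, so (3) holds.

**Part (b).** Put $k=M/2$, so that $k^2>I$. Write $x^{(j)}$ for the coordinates of $x$. The tangent space of the three-layer NN $\sum_{n\le k}f(x^{(n)})$ contains the $k^2$ functions $x^{(j)}f'(x^{(n)})$ with $n\le k<j$. They are independent because $f'$ is nonconstant.

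By Theorem 1(c) for this architecture, two NNs with $k$ units agree on the data but differ as functions. Their difference $g$ is a nonzero three-layer NN with $2k$ units that vanishes on the data. Choose $b$ with $f''(b)\ne0$ and set

$$z=z^*+f(b+g)+f(b-g)-2f(b).$$

This NN has widths $(2k+1,3)$ and fits the labels. Near an input, $z-z^*=f''(b)g^2+O(g^4)$, so (3) fails.

The incoming parameters of the $2k$ units of $g$ give zero columns of $J$, because $f'(b+g)-f'(b-g)=0$ on the data. The other columns number

$$(2k+1)+3(2k+2)+4=8k+11\le8\sqrt I+19.$$

Padding does not increase the rank. ∎

### E. Proof for Proposition 3

**Step 1: a cutoff.** Take the set of $t\in[-T+\rho,T-\rho]$ at distance at least $3\rho$ from every central location. Convolve its indicator $m$ times with the uniform density on $[-\rho/m,\rho/m]$, and call the result $\psi$. Then

$$0\le\psi\le1,\qquad\|\psi^{(j)}\|_\infty\le(m/\rho)^j\quad(j\le m).$$

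The support of $\psi$ lies in $[-T,T]$, at distance at least $2\rho$ from the location of every steep unit. Also, $\psi(t)=1$ if $|t|\le T-1$ and $t$ is at distance at least $4\rho$ from all central locations. Therefore

$$\mathbb E\psi(t)\ge1-\varepsilon/4-4\rho n_{\rm c}\ge1-\varepsilon/2.$$

Suppose that a function $u$ satisfies

$$|u^{(j)}|\le U(2m/\rho)^j\quad\text{on }\operatorname{supp}\psi\qquad(0\le j\le m).\tag{9}$$

Fourier inversion gives $|\gamma^{(j)}|\le m^j$ for $j\le m$. By Leibniz's rule, $|(\psi\gamma u)^{(m)}|\le U(4m/\rho)^m=U(K/3)^m$. Integrating by parts $m$ times gives

$$|\mathbb E[\psi(t)u(t)\cos Kt]|\le2TU\,3^{-m}.\tag{10}$$

**Step 2: a single unit.** Write the pre-activation as $y=at+b+\sigma\xi$, where $\sigma=\|w\|$ and $\xi$ is a standard Gaussian variable independent of $t$. Put

$$Y=7\big(1+B(T+1)+\sigma|\xi|\big)^2.$$

Since $\sigma^2\le MB^2\le B^3$, we have $\|Y\|_{L^2}\le CB^3$. There are three cases.

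- *Case $|a|\rho\le1$.* For fixed $\xi$, (A1) shows that $u(t)=f(y)$ satisfies (9) with $U=Y$.
- *Case $1<|a|\rho\le\sigma\sqrt m$.* Let $u(t)=\mathbb E_\xi f(y)$. Gaussian integration by parts gives $u^{(j)}=(a/\sigma)^j\,\mathbb E_\xi[\mathrm{He}_j(\xi)f(y)]$, where the Hermite polynomial $\mathrm{He}_j$ has $L^2$ norm $\sqrt{j!}$. Hence (9) holds with $U=\|Y\|_{L^2}$.
- *The unit is steep.* If $|\xi|\le\sqrt m$, then $|y|\ge2|a|\rho-\sigma\sqrt m\ge|a|\rho$ on the support of $\psi$. By (A1), $u(t)=f(y)$ satisfies (9) with $U=Y$. The event $|\xi|>\sqrt m$ contributes at most $\sqrt2\,e^{-m/4}\|Y\|_{L^2}$, by Cauchy–Schwarz.

In every case, (10) yields $|\mathbb E[\psi(t)f(y)\cos Kt]|\le CB^3e^{-m/4}$.

**Step 3: the loss.** Sum over the units, and apply (10) with $u=1$ to the output bias. Since $e^{-m/4}\le(NB)^{-5}$ and $B$ is large,

$$|\mathbb E[\psi(t)\,z\cos Kt]|\le C(N+1)B^4e^{-m/4}\le\varepsilon/4.$$

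Both $q_0$ and $1-q_0$ are at least $1/4$. The hypothesis therefore gives $l(z,s(z^*))\ge(1-\varepsilon/4)\,l(z,q_0)$ for $|t|\le T$. By convexity, $l(z,q_0)\ge\log2-\frac14z\cos Kt$. Since $l\ge0$ and $0\le\psi\le1$,

$$\mathcal R(\theta)\ge\Big(1-\frac\varepsilon4\Big)\Big[\Big(1-\frac\varepsilon2\Big)\log2-\frac{\varepsilon}{16}\Big]\ge\log2-0.6\varepsilon.\qquad∎$$

### F. Proof for Proposition 4

Write $x_i=(t_i,x_{i,\perp})$. Let $G_\pm=\{i:\pm t_i\ge T+3\}$ and $p_0=\Pr(t\ge T+3)$. Since $I\ge M$, Chernoff's bound and the standard norm bound for Gaussian matrices give, with probability at least $1-Ce^{-cM}$,

$$|G_\pm|\ge p_0I/2,\qquad\sum_i(w^\top x_{i,\perp})^2\le9I\|w\|^2\quad\text{for all }w.$$

By symmetry, assume that $n\ge n_{\rm c}/2$ central units have $a>0$. For such a unit and $i\in G_+$, the pre-activation is at least $2a-|w^\top x_{i,\perp}|$. It is therefore at least $a\ge1$ unless $|w^\top x_{i,\perp}|>a$.

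The number of exceptions is at most $9I\|w\|^2/a^2\le9I\rho^2$, which is at most $|G_+|/9$ for small $\rho$. By (A2), the mean activation of the unit over $G_+$ is at least $0.6$.

Let $v$ be the unit vector with entry $n^{-1/2}$ at the output weights of these units and zero elsewhere. By (1) and Cauchy–Schwarz,

$$\lambda_1\ge v^\top Hv\ge0.09\,\frac{|G_+|}{I}\,(0.6)^2\,n\ge c\,n_{\rm c}.\qquad∎$$

### G. Proof for Proposition 5

Gaussian tail bounds show that, except with probability $3I^2e^{-M/16}\le3e^{-M/32}$,

$$M/2\le\|x_j\|^2\le2M,\qquad x_i^\top x_j\le\|x_j\|^2/2\quad(i\ne j).$$

Put $k=M^2$. By (A3) and continuity, there is $y_0\in[-\log k,-2]$ with $|f(y_0)|=1/k$. Assign to sample $j$ a group of $k$ identical units with pre-activation

$$y_j(x)=y_0-I+I\,x_j^\top x/\|x_j\|^2.$$

This uses $kI\le N$ units. We have $y_j(x_j)=y_0$, and $y_j(x_i)\le-I/2$ for $i\ne j$.

The matrix $(kf(y_j(x_i)))_{ij}$ has diagonal entries of modulus one. Its absolute off-diagonal row sums are at most $I^3e^{-I/2}\le1/2$. The target logits have modulus at most $\log9$. They can therefore be fitted with zero output bias and output weights of modulus at most $5$, equal within each group.

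Give every unused unit bias $-B$ and zero weights. The resulting parameter lies in $\Theta$. With $v_n$ denoting the output weight and $y_n$ the pre-activation of unit $n$ at $x_i$,

$$\|\nabla_\theta z(\theta;x_i)\|^2=1+\sum_{n=1}^N\Big[f(y_n)^2+v_n^2f'(y_n)^2(1+\|x_i\|^2)\Big].$$

By (A3), the sum has three small parts:

- Group $i$ contributes $O(M\log^2k/k)$.
- The other groups contribute $O(I^6e^{-I})$.
- The unused units contribute at most $Ne^{-2B}\le e^{-B}$, because $\log N\le K\le B$.

For large $M$, the squared norm is at most $2$. Since $q_i(1-q_i)\le1/4$, (1) gives $\operatorname{tr}H\le1/2$. ∎

### H. Proof for Theorem 3

Let $u=s^{-1}\circ q_0$ on $[-T,T]$, extended continuously by constants. It is $2K$-Lipschitz and bounded by $\log3$. Divide $[-T,T]$ into $\lceil120TK/\varepsilon\rceil$ intervals of equal length $\Delta$, with endpoints $\tau_j$.

For Sigmoid, interpolate $u$ by a step function. Otherwise, use the piecewise linear interpolant. In both cases the interpolant has the form

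$$u(-T)+\sum_jv_j\,f_0\big((t-\tau_j)/\Delta\big),\qquad|v_j|\le4K\Delta,$$

and its error is at most $2K\Delta$. By (A4), replacing $f_0$ with $f$ adds an error of at most $13K\Delta$.

The resulting teacher has $O(K)$ units and parameters of size $O(K)$. It is within $15K\Delta\le\varepsilon/4$ of $u$ everywhere, so it satisfies the hypothesis of Proposition 3. By Pinsker's inequality and $\mathbb E\cos^2Kt\ge1/2$, its own test loss is at most

$$\log2-2\,\mathbb E\big(s(z^*)-\tfrac12\big)^2\le\log2-\tfrac1{16}+\tfrac{3\varepsilon}{32}<\log2-\tfrac1{20}.$$

The test loss is jointly continuous in the student and teacher parameters, and $\Theta$ is compact. Hence every teacher in a small open neighborhood of this one has the following properties:

- Its padding lies in $\Theta$ and has test loss at most $\log2-1/20$.
- Its labels lie in $[0.1,0.9]$ whenever $\|x\|^2\le2M$.
- It changes $\mathcal R$ by at most $\varepsilon/4$, uniformly on $\Theta$.

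Proposition 5 now gives (a), and it shows that all global minima fit the labels exactly. If $\mathcal R(\theta)\le\log2-\varepsilon$, Proposition 3 for the unperturbed teacher forces $n_{\rm c}>\varepsilon/(16\rho)$. Proposition 4 then gives (b). The training labels entered only through the condition $q_i\in[0.1,0.9]$. ∎

### I. Proof for Proposition 6

We use the Łojasiewicz inequality [18, Theorem 6.4]. If $u,v$ are continuous subanalytic functions on a compact subanalytic set and $v=0$ implies $u=0$, then $|u|\le A|v|^\alpha$ for some $A,\alpha>0$.

The functions $\sup_{\|x\|\le B}|z-z^*|$ and $L-\min L+|\lambda_{d+1}|$ are continuous and subanalytic on $\Theta$. By Theorem 1, the first vanishes wherever the second does. This proves (a).

For (b), let $Z$ be the compact set of global minima in $\Theta$. Let $Z_0$ be its nonempty closed subset on which $\lambda_{d+1}=0$, and put $u=\operatorname{dist}(\theta,Z_0)$. On $Z$ we have $u\le A_1\lambda_{d+1}^{\alpha_1}$, where we may take $A_1\ge\operatorname{diam}\Theta$. Thus $\lambda_{d+1}^\beta\ge u/A_1$ for $\beta\le\alpha_1$.

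By Theorem 1(a) and compactness, $\lambda_d$ is bounded away from zero on $Z$. The eigenvalues are Lipschitz on $\Theta$. Hence $\sum_{j\le d}\lambda_j^\beta$ is $A_2\beta$-Lipschitz on $Z$, with $A_2$ independent of $\beta\le1$.

Moving from $\theta\in Z\setminus Z_0$ to a nearest point of $Z_0$ therefore lowers $\sum_j\lambda_j^\beta$ by at least $u(1/A_1-A_2\beta)$. This is positive for small $\beta$. All minimizers then lie in $Z_0$, where Theorem 1(b) applies. ∎

## References

[1] S. Hochreiter and J. Schmidhuber, "Flat minima," *Neural Computation*, 1997.

[2] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai and H. Takahashi, "Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks," arXiv:2604.10202, 2026.

[3] H. Wolkowicz and G. P. H. Styan, "Bounds for eigenvalues using traces," *Linear Algebra and its Applications*, 1980.

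[4] Y. Omae et al., "Closed-form steepest descent direction toward flat minima: Reducing upper bounds on the loss Hessian eigenspectrum in neural networks," arXiv:2606.28662, 2026.

[5] L. Dinh, R. Pascanu, S. Bengio and Y. Bengio, "Sharp minima can generalize for deep nets," *ICML*, 2017.

[6] K. Wen, Z. Li and T. Ma, "Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization," *NeurIPS*, 2023.

[7] M. Harwani, "Do flatter minima drive better generalization? An algorithmic separation in grokking," arXiv:2610.11206, 2026.

[8] N. Ardeshir, D. Hsu and C. Sanford, "Intrinsic dimensionality and generalization properties of the R-norm inductive bias," *COLT*, 2023.

[9] L. Ding, D. Drusvyatskiy, M. Fazel and Z. Harchaoui, "Flat minima generalize for low-rank matrix recovery," *Information and Inference*, 2024.

[10] H. Vardhan, H. Taheri and A. Mazumdar, "Flatness and generalization: Learning multi-index models with homogeneous neural networks," arXiv:2606.04429, 2026.

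[11] S. P. Singh, G. Bachmann and T. Hofmann, "Analytic insights into structure and rank of neural network Hessian maps," *NeurIPS*, 2021.

[12] Y. Zhang, L. Zhang, Z. Zhang and Z. Bai, "Local linear recovery guarantee of deep neural networks at overparameterization," *JMLR*, 2025.

[13] N. Yoshida, I. Ishikawa and M. Imaizumi, "Zero generalization error theorem for random interpolators via algebraic geometry," preprint, 2025.

[14] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters," *Neural Computation*, 1997.

[15] Y. Cooper, "Global minima of overparameterized neural networks," *SIAM Journal on Mathematics of Data Science*, 2021.

[16] T. Suzuki, H. Abe and T. Nishimura, "Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network," *ICLR*, 2020.

[17] O. Shamir, "Distribution-specific hardness of learning neural networks," *JMLR*, 2018.

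[18] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publications Mathématiques de l'IHÉS*, 1988.
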